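# Uniform Improvement over Maximum Likelihood by Hyper-parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based regularized estimators often have a smaller mean squared error (MSE) than the maximum likelihood (ML) estimator. However, with the standard hyper-parameter estimators they are worse for some systems. We determine when this can be avoided without changing the kernel. For every family of positive definite kernels with a free scale, every input and every finite sample size, we give a necessary and sufficient condition for some hyper-parameter estimator to improve on ML for all systems at the James–Stein rate. It is the classical inequality between a trace and twice a largest eigenvalue, with an additional term determined by the Lie algebra of the kernel family. For the stable spline and diagonal/correlated kernels, the condition holds for every input and every model order of at least three, once the decay rate may vary in an interval, however short. For these kernels we give a suitable hyper-parameter estimator in closed form, and we bound the cost of combining it with empirical Bayes tuning.

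**Index Terms:** Regularized system identification, hyper-parameter estimator, excess mean squared error, Stein's phenomenon, bilinear systems.

## I. Introduction

Kernel-based regularization estimates an impulse response in two steps. A family of kernels is chosen to express stability and smoothness, and one of its members is then selected from the data [2]. The second step is usually carried out by empirical Bayes (EB), Stein's unbiased risk estimation (SURE), or generalized cross-validation (GCV).

Ju, Wahlberg and Hjalmarsson [1] introduced the excess MSE (XMSE) to compare such estimators with the ML estimator. They exhibited systems for which all three methods lose to ML, and related this to poor alignment between the system and the kernel. Situations in which regularization reduces to ML are studied in [3]. More recently, generalized Bayes estimators with the same XMSE as the EB estimator were constructed in [4]. Mixtures of the ML and EB estimators were proposed in [5], where the risk with a data-dependent mixing weight is left open. These works do not say whether the loss to ML is forced by the kernel or caused by the hyper-parameter estimator.

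For unrestricted estimators, ML can be improved everywhere in dimension three or more [6], [7]. This is achieved by adapting the direction of shrinkage to the experiment. A kernel prescribes the direction, and a spectral obstruction then appears. For a scalar shrinkage factor, a certain trace has to exceed twice the largest eigenvalue [8], [9]. Conditions of the same type govern adaptive ridge estimators [10]–[12], and Casella [11] proved necessary and sufficient conditions within a class of prescribed form. To our knowledge, there is no corresponding result for a general kernel family with shape hyper-parameters and arbitrary hyper-parameter estimators.

In this paper, a hyper-parameter estimator is called *safe* if it improves on ML for every system, by an amount of the order attained by the James–Stein estimator. Our contributions are as follows.

1. We characterize the kernel families and inputs that admit a safe hyper-parameter estimator. The result holds at finite sample size. It assumes no smoothness or compactness of the family and no particular form of the estimator.
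2. We evaluate the condition for four standard kernels. For the stable spline and diagonal/correlated kernels, estimating the decay rate removes the spectral obstruction for every input.
3. We construct a safe hyper-parameter estimator in closed form. As an application, we use it to make EB, SURE or GCV safe within the same kernel family.

Section II formulates the problem and Section III gives the characterization. Sections IV and V contain the constructions, and Section VI concludes. All proofs are in Appendix A.

**Notation.** The Euclidean and spectral norms are both written $\|\cdot\|$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$, and $\operatorname{cond}=\lambda_1/\lambda_n$. The pseudo-inverse is $A^+$, and $[A,B]=AB-BA$. For a real number $a$, we write $a_\pm=\max(\pm a,0)$. The constant $C$ may change from line to line.

## II. Regularized Estimation of Finite Impulse Response Parameters

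We write a finite impulse response (FIR) model of order $n$ with $N$ observations as
$$Y=\Phi\theta_0+E,$$
where $\Phi\in\mathbb R^{N\times n}$ contains the inputs and $\theta_0\in\mathbb R^n$ is the impulse response.

**Assumption 1.**
1. $N>n\ge3$, and $\Phi$ is deterministic and known, with rank $n$.
2. $E\sim\mathcal N(0,\sigma^2I_N)$, with known $\sigma^2>0$.

This assumption holds throughout. Put
$$\Omega=\Phi^\top\Phi/\sigma^2,\qquad V=\Omega^{-1},\qquad x=\Phi^\top Y/\sigma^2,\qquad \mu=\Omega\theta_0 .$$
Then $x\sim\mathcal N(\mu,\Omega)$ and $\hat\theta^{\rm ML}=Vx$. We write $\mathrm{SE}(\hat\theta)=\|\hat\theta-\theta_0\|^2$ and $\mathrm{MSE}(\hat\theta)=\mathbb E\,\mathrm{SE}(\hat\theta)$.

### A. Kernel-based regularized estimators

Let $P(\eta)=cK(\gamma)$ with $\eta=(c,\gamma)$. The scale $c$ ranges over $[0,\infty]$, the shape $\gamma$ ranges over an arbitrary set $\Gamma$, and $K(\gamma)\succ0$. The regularized estimator is
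$$\hat\theta^{\rm R}(\eta)=[\Omega+P(\eta)^{-1}]^{-1}x ,$$
which is read as $0$ for $c=0$ and as $\hat\theta^{\rm ML}$ for $c=\infty$. Four standard kernels [2], with $0<\gamma<1$, are listed below.

| Kernel | $[K(\gamma)]_{k,l}$ |
|---|---|
| stable spline (SS) | $\gamma^{k+l+\max(k,l)}/2-\gamma^{3\max(k,l)}/6$ |
| diagonal/correlated (DC) | $\gamma^{(k+l)/2}\varrho^{\lvert k-l\rvert}$, with fixed $0<\lvert\varrho\rvert<1$ |
| tuned/correlated (TC) | $\gamma^{\max(k,l)}$ |
| diagonal (DI) | $\gamma^k$ if $k=l$, and $0$ otherwise |

A *hyper-parameter estimator* is any function $\hat\eta=(\hat c,\hat\gamma)$ of $Y$ for which $(\hat c,K(\hat\gamma))$ is measurable. It may depend on $\Phi$ and $\sigma^2$.

**Definition 1.** The estimator $\hat\eta$ is *safe*, with margin $\kappa>0$, if for all $\theta_0\in\mathbb R^n$,
$$\Delta:=\mathrm{MSE}(\hat\theta^{\rm R}(\hat\eta))-\mathrm{MSE}(\hat\theta^{\rm ML})\le-\frac{\kappa}{\|\Omega\|+\|\Omega\theta_0\|^2}. \tag{1}$$

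This is a finite sample version of a uniformly negative XMSE. Suppose that $\Phi^\top\Phi/N\to\Sigma\succ0$ and that $\kappa$ does not depend on $N$. Then (1) gives
$$\mathrm{XMSE}:=\limsup_{N\to\infty}N^2\Delta\le-\kappa\sigma^4/\|\Sigma\theta_0\|^2,\qquad\theta_0\ne0. \tag{2}$$

### B. Motivating example

Let $\eta_\star(\theta_0)$ be the limit of a regular hyper-parameter estimator. Regard $F=\sigma^2\Sigma^{-1}P(\eta_\star(\theta_0))^{-1}\theta_0$ as a function of $\Sigma\theta_0/\sigma^2$. The three components in [1, Theorem 2] then add up to
$$\mathrm{XMSE}=\|F\|^2-2\operatorname{div}F .$$

Take $n=3$, $\Sigma=I$, $\sigma^2=1$, and the SS kernel with $\gamma$ fixed at $1/2$. Then $K^{-1}$ is a multiple of
$$A=\begin{bmatrix}7&-25&24\\-25&135&-200\\24&-200&448\end{bmatrix}.$$
For the scaled EB, SURE and GCV estimators of [1], we have $F=\rho(\theta_0)A\theta_0$, where $\rho>0$ is homogeneous of degree $-2$. At the leading eigenvector of $A$,
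$$\operatorname{div}F=\rho\,[\operatorname{Tr}A-2\lambda_1(A)]\le\rho\,(590-896)<0 .$$
Hence all of these estimators lose to ML there.

Theorem 1 below shows that no hyper-parameter estimator is safe in this example when $\Phi^\top\Phi=NI$. It also shows that a safe one exists as soon as $\gamma$ may vary in any interval around $1/2$.

### C. From the XMSE to a finite sample guarantee

Let $v=\hat\theta^{\rm ML}-\hat\theta^{\rm R}(\hat\eta)$. For $\hat c>0$, the normal equations give
$$v=VP(\hat\eta)^{-1}V\,(x-\Omega v). \tag{3}$$
In all cases $\|v\|\le\|V\|\|x\|$. We may therefore differentiate the Gaussian density under the integral, which gives Stein's identity [13] in the form
$$\Delta=\mathbb E\big[\|v\|^2-2v^\top V(x-\mu)\big]=\mathbb E\|v\|^2-2\operatorname{div}_\mu\mathbb Ev. \tag{4}$$

The margin does not depend on the units of $\theta_0$, so we may normalize $\|\Omega\|=1$. Put $\nu(x)=1/(1+\|x\|^2)$.

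**Lemma 1.** *Let $\|\Omega\|=1$ and $0<a\le R$. Suppose that $VP(\hat\eta)^{-1}V=\epsilon H$ with $\|H\|\le R\nu(x)$, and that $F(x)=\mathbb E[H\mid x]\,x$ satisfies $\operatorname{div}F\ge a\nu$ in the sense of distributions. If*
$$0<\epsilon\le \frac{a}{6(n+2)^2R^2\sqrt{n\operatorname{cond}\Omega}},$$
*then $\hat\eta$ is safe with margin $\epsilon a/(n+2)$, and $\|v\|^2\le\|V\|$.*

The design problem is thus to build a vector field with positive divergence from the directions that the kernel family allows.

## III. Existence of a Safe Hyper-parameter Estimator

By (3), the allowed directions are described by the matrices
$$A(\gamma)=\frac{VK(\gamma)^{-1}V}{\|VK(\gamma)^{-1}V\|},\qquad\gamma\in\Gamma .$$
Let $\mathcal A$ be their convex hull. Let $\mathfrak g$ be the Lie algebra they generate, that is, the smallest linear space of matrices that contains them and is closed under $[\cdot,\cdot]$.

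For $A\in\mathcal A$, the map $X\mapsto[A,X]$ is symmetric on $\mathfrak g$ with respect to the trace inner product, so it has a real eigenbasis. Define
$$\begin{aligned}
\mathfrak g_A(t)&=\operatorname{span}\{X\in\mathfrak g:\ [A,X]=-\beta X\text{ for some }\beta\ge t\},\\
r_A(t)&=\max_{z\in\mathbb R^n}\dim\{Xz:\ X\in\mathfrak g_A(t)\},\\
w(A)&=\int_0^\infty r_A(t)\,dt .
\end{aligned}$$
The function $r_A$ jumps only at differences of eigenvalues of $A$. Hence $w(A)\ge0$ is a finite sum, which can be computed from matrix ranks.

**Theorem 1.** *A safe hyper-parameter estimator exists if and only if*
$$\operatorname{Tr}A+w(A)>2\lambda_1(A)\quad\text{for some }A\in\mathcal A. \tag{5}$$

The three terms in (5) can be read from the bilinear control system $\dot z=A(\gamma(t))z$, in which the shape is the control.

- $\lambda_1(A)$ is the growth rate of length under a constant control.
- $\operatorname{Tr}A$ is the growth rate of volume under that control.
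- $w(A)$ is the additional growth rate of volume obtained by switching. A constant control makes a set long and thin, and a short period of switching then sweeps this set sideways.

Thus ML can be improved at the James–Stein rate exactly when volume can be made to grow faster than squared length. This is a counterpart, for constrained estimators, of Brown's link between inadmissibility and transience [14].

**Corollary 1.1.**
1. *If the matrices $A(\gamma)$ commute, then $w=0$. In particular, a kernel of fixed shape admits a safe estimator if and only if $\operatorname{Tr}A>2\lambda_1(A)$.*
2. *If no safe estimator exists, then there is a unit vector $\mathbf e$ such that $A(\gamma)\mathbf e=\mathbf e$ and $\operatorname{Tr}A(\gamma)\le2$ for all $\gamma\in\Gamma$.*

The fixed-shape statement is the classical type of condition [8]–[11]. The second statement shows that two kernels with different leading eigenvectors always suffice, however ill-conditioned they are.

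**Remark 1.** No structure of $\Phi$ is used. A linear change of parameters therefore extends Theorem 1 to any positive definite quadratic loss, including the output prediction error.

### A. The SS and DC kernels

**Corollary 1.2.** *For the SS and DC kernels, let $\Gamma\subset(0,1)$ be any infinite set. Then a safe hyper-parameter estimator exists for every $\Phi$ and $\sigma^2$ satisfying Assumption 1.*

For these kernels, poor alignment therefore need not cause any loss relative to ML. The restriction $n\ge3$ cannot be removed, since ML is admissible in lower dimensions [6], [14].

### B. The TC and DI kernels

Define vectors $d_k$ as follows. For DI, let $d_k^\top\theta=\theta_k$. For TC, let $d_k^\top\theta=\theta_k-\theta_{k+1}$, with $\theta_{n+1}=0$. Join $k\ne l$ by an edge if $d_k^\top V^2d_l\ne0$. Let $\mathcal V_j$ be the span of the vectors $Vd_k$ over the $j$th connected component of this graph.

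**Corollary 1.3.** *For the TC and DI kernels with infinite $\Gamma\subset(0,1)$,*
$$\operatorname{Tr}A+w(A)=\sum_j\dim(\mathcal V_j)\,\lambda_1(A|_{\mathcal V_j}).$$
*In particular, a safe estimator exists whenever the graph has no isolated vertex.*

For example, let $\Phi^\top\Phi$ be a multiple of $I$. The TC kernel then always admits a safe estimator. The DI kernel admits one exactly when $1+\gamma+\dots+\gamma^{n-1}>2$ for some $\gamma\in\Gamma$.

The converse of Corollary 1.1(2) is false, as the next example shows.

**Example 1.** Let $n=3$, $V=I$ and $K(\gamma)^{-1}=\operatorname{diag}\{1,\ O_\gamma\operatorname{diag}\{a,b\}O_\gamma^\top\}$. Here $O_\gamma$ is the plane rotation by $\gamma$, $a>b>0$ and $a+b\le1$. With one angle, no estimator is safe. Now take two angles whose difference is not a multiple of $\pi/2$. Then $\mathfrak g$ contains all traceless matrices in the lower block, and $\operatorname{Tr}A+w(A)=1+2\lambda_2(A)$. A safe estimator exists exactly when $a>1/2$.

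## IV. A Safe Hyper-parameter Estimator in Closed Form

The proof of Theorem 1 uses the residuals to randomize among finitely many kernels. When the leading eigenvector moves smoothly with the shape, an explicit function of $\hat\theta^{\rm ML}$ can be used instead.

Let $\gamma$ be scalar, and let $K$ be twice continuously differentiable near an interior point $\gamma_0$ of $\Gamma$. For small $b>0$, choose a $C^2$ curve $A_t$, $|t|\le1$, of positive multiples of $A(\gamma_0+bt)$, with $A_0=A(\gamma_0)$ and $\|A_t'\|,\|A_t''\|\le1$. Put
$$\tau=\sum_{k\ge3}\lambda_k(A_0)>0,\qquad B=A_0'.$$
If the leading eigenvalue of $A_0$ is simple, with unit eigenvector $\mathbf e$, put
$$r=B\mathbf e-(\mathbf e^\top B\mathbf e)\mathbf e,\qquad\delta=\|r\|,\qquad m=2r^\top(I-A_0)^+r .$$
For $\omega=x/\|x\|$ and constants $h,\epsilon>0$, define
$$t=h\tanh\frac{\omega^\top B\omega-\mathbf e^\top B\mathbf e}{mh},\qquad f=A_t\omega-(\omega^\top A_t\omega)\omega .$$
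Take $\hat\gamma=\gamma_0+bt$, and determine $\hat c$ from
$$VP(\hat\eta)^{-1}V=\frac{\epsilon A_t}{(\|\Omega\|+\|x\|^2)\sqrt{\|f\|^2+h^4}}. \tag{6}$$

**Theorem 2.** *There are absolute constants $C_1,C_2,C_3$ such that the following statements hold with $h=L^{-C_1}$ and $\epsilon=L^{-C_2}$.*

1. *Let $1-\lambda_2(A_0)\le\tau/2$ and $L\ge\max\{n,\operatorname{cond}\Omega,1/\tau\}$. Then the choice $VP(\hat\eta)^{-1}V=\epsilon A_0/(\|\Omega\|+\|x\|^2)$ is safe with margin $L^{-C_3}$.*
2. *Let $1-\lambda_2(A_0)\ge\tau/4$, $\delta>0$ and $L\ge\max\{n,\operatorname{cond}\Omega,1/\tau,1/\delta\}$. Then the estimator (6) is safe with margin $L^{-C_3}$.*

The first case is the classical one. In the second, the dependence of $t$ on the data adds at least $1-\lambda_2(A_0)$ to the divergence of $A_tx$ at $x=\mathbf e$. This replaces the requirement $\operatorname{Tr}A_0>2\lambda_1$ by $\operatorname{Tr}A_0>\lambda_1+\lambda_2$, which always holds.

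Estimating the shape therefore *reduces* the variance in the direction where it matters. A variance reduction due to hyper-parameter estimation was observed in [1, Example 1], and (6) produces one deliberately.

**Corollary 2.1.** *Consider the SS or DC kernel with $\Gamma$ a nondegenerate interval, and let $\Phi^\top\Phi/N\to\Sigma\succ0$. Then Theorem 2 applies at some $\gamma_0$ with the same $L$ for all large $N$. The resulting estimator satisfies (2) for every $\theta_0\ne0$.*

## V. Safe Modification of a Given Hyper-parameter Estimator

The margin in Theorem 2 may be small, whereas EB can gain a great deal on well-aligned systems. A preliminary test combines the two, and the margin then enters only through its logarithm. Let
$$S(\eta)=V^{1/2}[P(\eta)+V]^{-1}V^{1/2}.$$

**Assumption 2.** There are $p,L\ge1$ such that, for each $s\in(0,1]$, the set of matrices $S(\eta)$ contains an $s$-net in spectral norm with at most $(L/s)^p$ elements.

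Let $\tilde\eta$ be any hyper-parameter estimator, such as EB, SURE or GCV. Let $\hat\eta_0$ be a safe estimator obtained from Lemma 1, as in Theorems 1 and 2, with margin $\kappa$. Increase $L$ so that $L\ge\max\{n,\operatorname{cond}(\Omega)/\kappa\}$. Define
$$\begin{aligned}
\ell(\theta)&=p\log[L(1+\theta^\top\Omega\theta)],\\
T(\theta)&=\sqrt{\|V\|\operatorname{Tr}(V)\,\ell(\theta)}+\|V\|\,\ell(\theta),\\
\hat G&=2\operatorname{Tr}[VS(\tilde\eta)]-\|\hat\theta^{\rm ML}-\hat\theta^{\rm R}(\tilde\eta)\|^2 .
\end{aligned}$$

**Theorem 3.** *Under Assumption 2, there are absolute constants $C_4,C_5$ with the following property. Let $\hat\eta=\tilde\eta$ if $\hat G\ge C_4T(\hat\theta^{\rm ML})$, and let $\hat\eta=\hat\eta_0$ otherwise. Then $\hat\eta$ is safe with margin $\kappa/2$, and*
$$\mathrm{MSE}(\hat\theta^{\rm R}(\hat\eta))\le\mathrm{MSE}(\hat\theta^{\rm R}(\tilde\eta))+C_5T(\theta_0)\,\pi_0+\|V\|/L,$$
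*where $\pi_0=\mathbb P\{\mathrm{SE}(\hat\theta^{\rm ML})-\mathrm{SE}(\hat\theta^{\rm R}(\tilde\eta))\le C_5T(\theta_0)\}$.*

The main cost is thus paid only when $\tilde\eta$ has little gain to lose. The next result makes the bound explicit for high model orders.

**Corollary 3.1.** *Consider the DC kernel with a fixed nondegenerate compact interval $\Gamma\subset(0,1)$, and inputs with $\operatorname{cond}\Omega\le c_0$. For every $\tilde\eta$ there is a safe $\hat\eta$ such that*
$$\mathrm{MSE}(\hat\theta^{\rm R}(\hat\eta))\le\mathrm{MSE}(\hat\theta^{\rm R}(\tilde\eta))+C\big(\sqrt{l/n}+l/n\big)\,\mathrm{MSE}(\hat\theta^{\rm ML}),$$
*where $l=\log(n+\theta_0^\top\Omega\theta_0)$ and $C$ depends only on $\Gamma$, $\varrho$ and $c_0$.*

## VI. Conclusion

We have determined when hyper-parameter estimation can make a regularized estimator better than ML for all systems at the James–Stein rate. For a fixed kernel shape, the answer is a trace condition that can fail in simple examples. A variable shape adds the term $w(A)$, and for the SS and DC kernels this removes every restriction on the input.

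Three limitations should be noted.

- When (5) fails, Theorem 1 excludes the margin in (1). It does not exclude a dominating estimator whose gain decays faster in some directions.
- The constants in Theorems 2 and 3 have not been optimized or tested numerically.
- Unknown noise variance and feedback are not treated.

## Appendix A

### A.1. Proof of Lemma 1

By (3), $v=(I+\epsilon H\Omega)^{-1}\epsilon Hx$. The matrix in this formula is symmetric and lies between $0$ and $\epsilon H$. Hence
$$\|v\|\le\epsilon R\,\nu(x)^{1/2}\le1\le\|V\|^{1/2},\qquad\|v-\epsilon Hx\|=\|\epsilon H\Omega v\|\le\epsilon^2R^2\nu(x).$$
Since $F$ is bounded, the divergence inequality can be tested against a Gaussian density. With Jensen's inequality, this gives
$$\mathbb E[F(x)^\top V(x-\mu)]\ge a\,\mathbb E\nu(x)\ge a\nu(\mu)/(n+2).$$
Write $x-\mu=\Omega^{1/2}Z$ with $Z\sim\mathcal N(0,I)$. Then $\nu(x)\le2\nu(\mu)(1+\|Z\|^2)$, and the Cauchy–Schwarz inequality yields
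$$\mathbb E\big[\nu(x)(1+2\|V(x-\mu)\|)\big]\le6(n+2)\sqrt{n\operatorname{cond}\Omega}\ \nu(\mu).$$
Substituting into (4), we obtain
$$\Delta\le\Big[-\frac{2\epsilon a}{n+2}+6\epsilon^2R^2(n+2)\sqrt{n\operatorname{cond}\Omega}\Big]\nu(\mu)\le-\frac{\epsilon a}{n+2}\,\nu(\mu).\qquad\blacksquare$$

### A.2. Proof of Theorem 1: preliminaries

Normalize $\|\Omega\|=1$. Let $\mathcal S$ be the set of products $e^{t_kB_k}\cdots e^{t_1B_1}$ with $B_i\in\mathcal A$ and $t_i\ge0$. Let $\mathcal S_s$ be the subset with $\sum t_i=s$, and let $G$ be the group generated by $\exp\mathfrak g$.

The algebra $\mathfrak g$ is closed under transposition. It is therefore the direct sum of its center and the semisimple algebra $[\mathfrak g,\mathfrak g]$, and both summands are closed under transposition. Since $\mathfrak g=\operatorname{span}\mathcal A+[\mathfrak g,\mathfrak g]$, every skew-symmetric element lies in $[\mathfrak g,\mathfrak g]$. The center thus consists of symmetric matrices.

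We use the following standard facts.

- **(F1)** The complexification $\mathfrak g_{\mathbb C}$ has a root decomposition, and its action on polynomials is completely reducible. Moreover $G=\mathcal O\exp(\mathfrak a)\mathcal O$, where $\mathcal O\subset G$ is a compact group of orthogonal matrices and $\mathfrak a\subset\mathfrak g$ is a space of commuting symmetric matrices [15, Chs. I, V–VII].
- **(F2)** With $d=\dim\mathfrak g$, there are $B_1,\dots,B_d\in\mathcal A$ and a closed cube $Q\subset(0,\infty)^d$ on which $U(t)=e^{t_dB_d}\cdots e^{t_1B_1}$ has rank $d$. This is Krener's theorem [16].
- **(F3)** A compact matrix group is a real algebraic set. A semialgebraic map has a semialgebraic right inverse on its image. In a semialgebraic family of subsets of a bounded set, the members of dimension at most $k$ have uniformly bounded $k$-dimensional volume [17, Ch. 6], [18, Ch. 5].

### A.3. Proof of Theorem 1: sufficiency

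Fix $A\in\mathcal A$ satisfying (5). We will construct a random control that dilutes the measure $\nu\,dx$. Its occupation densities will give the field required by Lemma 1. They are density functions in the sense of Rantzer [19].

**Step 1: a polynomial adapted to $A$.** Choose a Cartan subalgebra $\mathfrak t\ni A$ of $\mathfrak g_{\mathbb C}$, and a system of positive roots with $\alpha(A)\ge0$. Let $X_{\pm\alpha}$ be root vectors such that $H_\alpha=[X_\alpha,X_{-\alpha}]$ is the coroot. For a polynomial $q$ on $\mathbb C^n$, put
$$D_Xq(z)=\nabla q(z)^\top Xz .$$
Then $[D_X,D_{X'}]=-D_{[X,X']}$ and $q\circ e^X=e^{D_X}q$.

Call a polynomial $p\ne0$ *primitive* if $D_{X_{-\alpha}}p=0$ for all $\alpha>0$ and $D_Hp=\chi(H)p$ on $\mathfrak t$ for some linear form $\chi$. In this case $\chi(H_\alpha)\ge0$ for $\alpha>0$. Products of primitive polynomials are primitive, and their weights add. We can therefore fix a primitive $p$ for which
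$$\Psi=\{\alpha>0:\ \chi(H_\alpha)>0\}$$
contains the corresponding set of every other primitive polynomial. The set $\Psi$ may be empty.

Let $\mathcal M$ be the finite-dimensional $\mathfrak g_{\mathbb C}$-module generated by $p$. It is spanned by the results of applying operators $D_{X_\alpha}$, $\alpha>0$, to $p$. Hence it has a basis $q_1,q_2,\dots$ of eigenvectors of $D_A$, with eigenvalues at most $\chi(A)$.

For a linear functional $\xi$ on $\mathcal M$, put $(g\xi)(q)=\xi(q\circ g)$. The evaluation functional $\xi_z(q)=q(z)$ satisfies $g\xi_z=\xi_{gz}$. If $\xi(p)\ne0$, define
$$\varphi_\alpha(\xi)=\xi(D_{X_\alpha}p)/\xi(p),\qquad\alpha\in\Psi .$$
These functions satisfy
$$\varphi_\alpha(e^{sA}\xi)=e^{-s\alpha(A)}\varphi_\alpha(\xi). \tag{A.1}$$

Let $\mathfrak u$ be the nilpotent algebra spanned by $X_{-\beta}$, $\beta\in\Psi$. For $X=\sum t_\beta X_{-\beta}\in\mathfrak u$,
$$\varphi_\alpha(e^X\xi)=\varphi_\alpha(\xi)+\chi(H_\alpha)t_\alpha+R_\alpha . \tag{A.2}$$
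Here $R_\alpha$ is a polynomial in those $t_\beta$ for which $\beta$ has smaller height than $\alpha$, with coefficients of the form $\xi(q)/\xi(p)$, $q\in\mathcal M$. To see this, expand $e^{D_X}D_{X_\alpha}p$ and use $D_Xp=0$. The coefficient of $t_{\beta_1}\cdots t_{\beta_k}$ is $D_{X'}p$ for an element $X'$ of weight $\alpha-\sum\beta_i$. It vanishes unless this weight is zero or a positive root.

**Step 2: comparison with $w(A)$.** We show that
$$w(A)\le\sum_{\alpha\in\Psi}\alpha(A). \tag{A.3}$$
The argument is that of the local structure theorem of Brion, Luna and Vust [20].

Let $\mathfrak l$ be the semisimple algebra generated by $X_{\pm\alpha}$ for positive $\alpha\notin\Psi$. It normalizes both $\mathfrak u$ and the span of $X_\alpha$, $\alpha\in\Psi$. The $\mathfrak u$-invariant polynomials form a module under $\mathfrak t+\mathfrak l$, and each irreducible component is generated by a primitive polynomial. By the choice of $\Psi$, the weight of that polynomial vanishes on all coroots of $\mathfrak l$. Therefore every $\mathfrak u$-invariant polynomial is $\mathfrak l$-invariant.

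Let $p(z)\ne0$. By (A.2), the orbit $\exp(\mathfrak u)z$ contains exactly one point $\bar z(z)$ at which all $\varphi_\alpha$ vanish. For large $k$, the map $p^k\bar z$ is polynomial and $\mathfrak u$-invariant. Hence $\bar z$ is $\mathfrak l$-invariant.

The common zero set of the $\varphi_\alpha$ is preserved by $\exp\mathfrak l$, and $\bar z$ is the identity on it. So $\exp\mathfrak l$ fixes each of its points. In particular, $X_{-\alpha}\bar z=0$ for positive $\alpha\notin\Psi$.

For $t>0$, the complexification of $\mathfrak g_A(t)$ is spanned by the $X_{-\alpha}$ with $\alpha(A)\ge t$, and it is normalized by $\mathfrak u$. Its images at $z$ and at $\bar z(z)$ therefore have the same dimension. Since $\{p\ne0\}$ is dense in $\mathbb R^n$,
$$r_A(t)\le\#\{\alpha\in\Psi:\ \alpha(A)\ge t\}.$$
Integration over $t$ gives (A.3).

**Step 3: the random control.** The span of $\{p\circ g:g\in\mathcal S\}$ lies in $\mathcal M$ and is invariant under $D_{B}$ for all $B\in\mathcal A$. It therefore equals $\mathcal M$. Choose finitely many $g_i\in\mathcal S$ such that the $p\circ g_i$ span $\mathcal M$. Let $i(z)$ be the first index that maximizes $|p(g_iz)|$.

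Each $q_j\circ g_i$ is a linear combination of the $p\circ g_{i'}$. Thus there is $C_0$ such that, for almost every $z\in\mathbb R^n$, the evaluation functional at $g_{i(z)}z$ belongs to
$$\Lambda=\{\xi\ne0:\ |\xi(q_j)|\le C_0|\xi(p)|\text{ for all }j\}.$$
We regard $\Lambda$ as a compact subset of the projective space $\mathcal P$ of functionals. On $\Lambda$ we have $\xi(p)\ne0$, and $e^{sA}\Lambda\subset\Lambda$ for $s\ge0$.

Let $t$ be uniformly distributed on the cube $Q$ of (F2). We steer $z$ to
$$z'=U(t)\,e^{sA}g_{i(z)}z .$$
We claim that, with $C$ independent of $\xi\in\mathcal P$ and $s\ge0$,
$$\mathbb P\{U(t)^{-1}\xi\in e^{sA}\Lambda\}\le Ce^{-sw(A)}. \tag{A.4}$$

Consider a pair $(t,\xi)$ with $U(t)^{-1}\xi\in\Lambda$. By (A.2) and (F2), the differentials in $t$ of the functions $\varphi_\alpha(U(t)^{-1}\xi)$ are linearly independent over $\mathbb C$. Expand their exterior product into real and imaginary parts. Some term is nonzero, so we can choose the real or imaginary part of each function with differentials independent over $\mathbb R$.

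Near $(t,\xi)$, these real functions extend to a coordinate system in $t$ that depends smoothly on $\xi$. The set of pairs under consideration is compact, so finitely many such neighborhoods cover it. Consequently, for all $\varepsilon_\alpha>0$,
$$\mathbb P\{U(t)^{-1}\xi\in\Lambda,\ \ |\varphi_\alpha(U(t)^{-1}\xi)|\le\varepsilon_\alpha\ \text{for all }\alpha\in\Psi\}\le C\prod_{\alpha\in\Psi}\varepsilon_\alpha .$$
By (A.1), on the event in (A.4) we may take $\varepsilon_\alpha=Ce^{-s\alpha(A)}$. Then (A.3) proves (A.4).

**Step 4: dilution.** Let $\nu'$ be the density of $z'$ when $z$ is distributed according to the infinite measure $\nu\,dz$. For fixed $i$ and $t$, the linear map $z\mapsto z'$ has determinant at least $e^{s\operatorname{Tr}A}$ and norm at most $Ce^{s\lambda_1(A)}$. In particular, $\nu(z)\le Ce^{2s\lambda_1(A)}\nu(z')$. Moreover, for almost every $z$ with $i(z)=i$, we have $U(t)^{-1}\xi_{z'}\in e^{sA}\Lambda$.

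Change variables, average over $t$ using (A.4), and sum over $i$. This gives
$$\nu'\le Ce^{-s[\operatorname{Tr}A+w(A)-2\lambda_1(A)]}\,\nu .$$
By (5), we can fix $s$ so that $\nu'\le\nu/2$.

**Step 5: the estimator.** The path from $z$ to $z'$ solves $\dot z=A_jz$ piecewise. It uses finitely many matrices $A_j\in\mathcal A$, and its duration is bounded. Let $\rho_j$ be the density of the expected time spent in mode $j$, integrated over the starting measure $\nu\,dz$. All intermediate transition matrices and their inverses are bounded. A change of variables therefore shows that $\rho_j$ exists and that $0\le\rho_j\le C\nu$.

For a compactly supported smooth function $\psi$, integration along paths gives
$$\int\psi\,(\nu'-\nu)\,dz=\sum_j\int\rho_j(z)\,\nabla\psi(z)^\top A_jz\,dz .$$
Thus $F(z)=\sum_j\rho_j(z)A_jz$ satisfies $\operatorname{div}F=\nu-\nu'\ge\nu/2$. After expanding convex combinations, we may assume that $A_j=A(\gamma_j)$ for $j=1,\dots,J$.

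Since $N>n$, the residual $Y-\Phi\hat\theta^{\rm ML}$ has a nonatomic law. This law does not depend on $\theta_0$, and the residual is independent of $x$. Use it to draw $j$ uniformly from $\{1,\dots,J\}$. Set $\hat\gamma=\gamma_j$, and choose $\hat c$ so that
$$VP(\hat\eta)^{-1}V=\epsilon J\rho_j(x)A(\gamma_j).$$
Lemma 1 shows that this estimator is safe for small $\epsilon$. $\blacksquare$

### A.4. Proof of Theorem 1: necessity

Suppose that (5) fails for every $A\in\mathcal A$.

**Step 1: a common leading eigenvector.** Each $A\in\mathcal A$ is positive definite with $\operatorname{Tr}A\le2\lambda_1(A)$. Since $n\ge3$, its leading eigenvalue is simple. Let $\mathbf e_A$ be a corresponding unit eigenvector.

Suppose that $B\mathbf e_A$ is not parallel to $\mathbf e_A$ for some $B\in\mathcal A$. Decompose $B$ into eigenvectors of $[A,\cdot]$ in $\mathfrak g$. Some component $X$ then satisfies $X\mathbf e_A\ne0$ and $[A,X]=-\beta X$, with $\beta\ge\lambda_1(A)-\lambda_2(A)$. Hence $w(A)\ge\lambda_1(A)-\lambda_2(A)$. Since $\operatorname{Tr}A>\lambda_1(A)+\lambda_2(A)$, this implies (5), a contradiction.

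So $\mathbf e_A$ is an eigenvector of every $B\in\mathcal A$, and it is either parallel or orthogonal to $\mathbf e_B$. The leading eigenline varies continuously on the convex set $\mathcal A$, so it is constant. By the normalization of $A(\gamma)$, there is a unit vector $\mathbf e$ with
$$A\mathbf e=\mathbf e,\qquad\|A\|=1,\qquad\operatorname{Tr}A+w(A)\le2\qquad\text{for all }A\in\mathcal A. \tag{A.5}$$

**Step 2: the transversal reachable set.** The group $G$ preserves $\mathbf e^\perp$. Let $\mathcal B$ be the open unit ball of this subspace. We show that
$$\operatorname{vol}_{n-1}(\mathcal S_s\mathcal B)\le C(1+s)^ne^s. \tag{A.6}$$

Let $\mathcal W$ be the span of the maps $z\mapsto X_1z\wedge\dots\wedge X_kz$ on $\mathbf e^\perp$, for $k\ge0$ and $X_i\in\mathfrak g$. An element $g\in G$ acts on $\mathcal W$ by the pullback $g^*$, which replaces each $X_i$ by $g^{-1}X_ig$. Equip $\mathcal W$ with the standard inner product on tensors. In degree $k$, the map $g^*$ is a restriction of $(g^\top)^{\otimes k}\otimes(g^{-1})^{\otimes k}$, so it is symmetric when $g$ is.

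For $A\in\mathcal A$, the space $\mathcal W$ is spanned by products with $[A,X_i]=-\beta_iX_i$. The map $(e^{tA})^*$ multiplies such a product by $e^{t\sum\beta_i}$. If the product is nonzero, then $\#\{i:\beta_i\ge t'\}\le r_A(t')$ for all $t'>0$, and so $\sum\beta_i\le w(A)$.

The function
$$J(g)=\det(g|_{\mathbf e^\perp})\,\|g^*\|$$
is submultiplicative. By (A.5), $J(e^{tA})\le e^{t(\operatorname{Tr}A-1+w(A))}\le e^t$ for $t\ge0$. Therefore $J\le e^s$ on $\mathcal S_s$.

Next consider the map $(O,z)\mapsto Ogz$ on $\mathcal O\times\mathcal B$. Its differential is
$$(OX,\dot z)\mapsto Og\,(g^{-1}Xgz+\dot z).$$
Hence its minors of order $n-1$ are bounded by $CJ(g)$. By (F3), applied with $g$ as a parameter ranging over all matrices, the map is a bijection onto its image when restricted to a semialgebraic set of dimension $n-1$ whose volume is bounded independently of $g$. The area formula gives
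$$\operatorname{vol}_{n-1}(\mathcal Og\mathcal B)\le CJ(g).$$

Finally, write $g\in\mathcal S_s$ as $Oe^HO'$ using (F1). Since $\|g^{\pm1}\|\le e^s$, we have $\|H\|\le s$. Divide this ball in $\mathfrak a$ into at most $C(1+s)^n$ cells of diameter one. If $g$ and $g'$ correspond to the same cell, then $g\mathcal B\subset3\,\mathcal Og'\mathcal B$. Choosing one $g'\in\mathcal S_s$ from each occupied cell proves (A.6).

**Step 3: a monotone test function.** For $z\in\mathbf e^\perp$, put
$$N_s(z)=\inf_{g\in\mathcal S_s}\|g^{-1}z\| .$$
This function is 1-Lipschitz in $z$. For $h\ge0$ and $A\in\mathcal A$, it satisfies
$$e^{-h}N_s\le N_{s+h}\le N_s,\qquad N_{s+h}(e^{hA}z)\le N_s(z).$$
For $y=y_1\mathbf e+z$ with $y_1\ge1$, define $\phi(y)=(1-N_{\log y_1}(z))_+$.

The function $\phi$ is locally Lipschitz and nondecreasing along every flow $e^{hA}$. At each point of differentiability, therefore,
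$$\nabla\phi(y)^\top Ay\ge0\quad\text{for all }A\in\mathcal A. \tag{A.7}$$
On its support, $\|z\|\le y_1$. By (A.6), for $R\ge3$,
$$0<I(R):=\int_{2\le y_1\le R}\frac{\phi^2}{y_1^2}\,dy\le C(\log R)^{n+1}. \tag{A.8}$$

**Step 4: the contradiction.** Suppose that $\hat\eta$ is safe with margin $\kappa$. For $T\ge1$, put $\mu=Ty$ and $\bar v=Tv$. Equations (1) and (4) give
$$\frac{\kappa}{T^{-2}+\|y\|^2}\le2\operatorname{div}_y\mathbb E\bar v-\mathbb E\|\bar v\|^2 .$$
For any compactly supported Lipschitz function $\psi$, it follows that
$$\int\frac{\kappa\,\psi^2}{T^{-2}+\|y\|^2}\,dy\le\int\mathbb E\big[-4\psi\nabla\psi^\top\bar v-\psi^2\|\bar v\|^2\big]dy. \tag{A.9}$$
By the Cauchy–Schwarz inequality, $\int\psi^2\,\mathbb E\|\bar v\|^2dy\le16\int\|\nabla\psi\|^2dy$. Hence the integral of $\mathbb E\|\bar v\|^2$ over any compact set is bounded uniformly in $T$.

Now take $\psi=\phi\,\zeta(y_1)$. Here $\zeta$ vanishes outside $[1,2R]$, equals one on $[2,R]$, and is linear in between. Put
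$$\hat A=A(\hat\gamma),\qquad\hat y=\frac{x-\Omega v}{T},\qquad\bar v_0=\|\bar v\|\frac{\hat Ay}{\|\hat Ay\|}.$$
If $\hat c>0$, then (3) shows that $\bar v$ is a nonnegative multiple of $\hat A\hat y$. Since $\|\hat Ay\|\ge y_1\ge1$,
$$\|\bar v-\bar v_0\|\le2\|\bar v\|\,\|\hat y-y\|\le2\|\bar v\|\Big(\frac{\|x-\mu\|}{T}+\frac{\|\bar v\|}{T^2}\Big).$$
The same bound holds if $\hat c=0$, because then $\hat y=0$ and $\|y\|\ge1$. Replacing $\bar v$ by $\bar v_0$ in (A.9) thus causes an error that vanishes as $T\to\infty$.

By (A.7) and $\mathbf e^\top\bar v_0\ge0$, the new integrand is at most
$$4\psi\phi\,(\zeta')_-\|\bar v\|-\psi^2\|\bar v\|^2\le4\phi^2(\zeta')_-^2 .$$
Letting $T\to\infty$ gives
$$\frac\kappa2I(R)\le\frac4{R^2}\int_{R\le y_1\le2R}\phi^2\,dy\le16\,[I(2R)-I(R)].$$
Therefore $I(2R)\ge(1+\kappa/32)I(R)$ for all $R\ge3$. So $I$ grows at least like a positive power of $R$, which contradicts (A.8). $\blacksquare$

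### A.5. Proofs of Corollaries 1.1–1.3

*Corollary 1.1.* In the commuting case, $\mathfrak g_A(t)=\{0\}$ for $t>0$. The second statement follows from Theorem 1 and (A.5).

*Corollary 1.2.* Suppose that $\mathbf e$ is a common eigenvector of the $A(\gamma)$, and let $z=\Omega\mathbf e$. Then $K(\gamma)z$ is parallel to $V\mathbf e$ for every $\gamma\in\Gamma$. Since $\Gamma$ is infinite, any two entries of $K(\gamma)z$ are linearly dependent as polynomials in $\sqrt\gamma$.

Let $j$ be the first index with $z_j\ne0$. For DC, the lowest power of $\gamma$ in entry $k$ is $(k+j)/2$, with coefficient $\varrho^{|k-j|}z_j$. For SS it is $k+j+\max(k,j)$, with coefficient $z_j/2$ if $k\ne j$ and $z_j/3$ if $k=j$. These powers are distinct for distinct $k$, a contradiction. Corollary 1.1(2) now applies.

*Corollary 1.3.* We have $K(\gamma)^{-1}=\sum_ka_k(\gamma)d_kd_k^\top$. For DI, $a_k=\gamma^{-k}$. For TC, $a_k=\gamma^{-k}/(1-\gamma)$ for $k<n$, and $a_n=\gamma^{-n}$. In both cases these functions are linearly independent on $\Gamma$. Thus $\mathfrak g$ is generated by the matrices $b_kb_k^\top$, where $b_k=Vd_k/\|Vd_k\|$.

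Let $b_k^\top b_l\ne0$ with $k\ne l$. The first and second brackets of $b_kb_k^\top$ with $b_lb_l^\top$ show that $b_kb_l^\top\pm b_lb_k^\top\in\mathfrak g$. The identity
$$[b_ib_k^\top,\ b_kb_l^\top]=b_ib_l^\top-(b_l^\top b_i)\,b_kb_k^\top$$
extends this along paths of the graph. Hence $\mathfrak g$ consists of all matrices that preserve the mutually orthogonal spaces $\mathcal V_j$.

For generic $z$, the part of $\mathfrak g_A(t)z$ in $\mathcal V_j$ is spanned by the eigenvectors of $A|_{\mathcal V_j}$ with eigenvalue at most $\lambda_1(A|_{\mathcal V_j})-t$. Integration over $t$ gives the stated formula. If all blocks have dimension at least two, then (5) follows from $n\ge3$. $\blacksquare$

### A.6. Proofs of Theorem 2 and Corollary 2.1

Normalize $\|\Omega\|=1$ and write $\lambda_2=\lambda_2(A_0)$. Note that $\operatorname{Tr}A_0-2=\tau-(1-\lambda_2)$. In the first case,
$$\operatorname{div}(\nu A_0x)\ge(\operatorname{Tr}A_0-2)\nu\ge\tau\nu/2 ,$$
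and Lemma 1 applies with $R=1$ and $a=\min(1,\tau/2)$.

Consider the second case. Below, $O(\cdot)$ hides only factors bounded by an absolute power of $L$, independent of $h$. We have $2\delta^2\le m\le2\delta^2/(1-\lambda_2)$. Put
$$F_0(x)=A_{t(x)}x,\qquad\rho(x)=\big(\|x\wedge F_0\|^2+h^4\|x\|^4\big)^{-1/2}=\frac{1}{\|x\|^2\sqrt{\|f\|^2+h^4}}.$$
We will show that, for $x\ne0$,
$$\operatorname{div}(\rho F_0)\ge[\tau-O(h^{1/3})]\rho. \tag{A.10}$$

By homogeneity, take $x=\omega$ on the unit sphere. Let $J$ be the Jacobian of $F_0$, and let $q=\omega^\top A_t\omega$. Let $\Pi$ be the orthogonal projector onto a plane that contains $\omega$ and $F_0$.

Euler's identity gives $J\omega=F_0$. The derivative of $x\wedge F_0$ along $F_0$ is thus $J\omega\wedge F_0+\omega\wedge JF_0$. So the derivative of $\|x\wedge F_0\|^2$ is $2\|f\|^2\operatorname{Tr}(\Pi J)$. The derivative of $\|x\|^4$ is $4q$. Hence
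$$\frac{\operatorname{div}(\rho F_0)}{\rho}=\beta T_1+(1-\beta)T_2,$$
where
$$\beta=\frac{\|f\|^2}{\|f\|^2+h^4},\qquad T_1=\operatorname{Tr}[(I-\Pi)J],\qquad T_2=\operatorname{Tr}J-2q .$$

Let $s$ be the argument of the hyperbolic tangent in the definition of $t$, and let $r_\omega=B\omega-(\omega^\top B\omega)\omega$. Then
$$J=A_0+\frac2m\operatorname{sech}^2(s)\,B\omega\,r_\omega^\top+O(h).$$
We have $(I-\Pi)B\omega=(I-\Pi)r_\omega$ and $\operatorname{Tr}[(I-\Pi)A_0]\ge\tau$. It follows that
$$T_1\ge\tau-O(h),\qquad T_2=\operatorname{Tr}A_0-2q+\frac2m\operatorname{sech}^2(s)\|r_\omega\|^2+O(h).$$

If $\|f\|\ge h^{3/2}$, then $1-\beta\le h$. Since $T_1,T_2=O(1)$, (A.10) follows.

If $\|f\|<h^{3/2}$, then $\|A_0\omega-q\omega\|\le2h$, so $q$ is within $2h$ of an eigenvalue of $A_0$. If that eigenvalue is not the leading one, then $T_2\ge\operatorname{Tr}A_0-2\lambda_2-O(h)\ge\tau-O(h)$.

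It remains to treat $q=1+O(h)$. All quantities in (A.10) are even in $\omega$, so we may write $\omega=\mathbf e+z+O(h^2)$, with $z\perp\mathbf e$ and $z=O(h)$. Projecting $A_t\omega-q\omega=f$ onto $\mathbf e^\perp$ gives
$$z=t(I-A_0)^+r+O(h^{3/2}).$$
Consequently,
$$mhs=\omega^\top B\omega-\mathbf e^\top B\mathbf e=2r^\top z+O(h^2)=mh\tanh s+O(h^{3/2}).$$
Since $|s-\tanh s|\ge|\tanh s|^3/3$, we obtain $\operatorname{sech}^2s=1-O(h^{1/3})$. Also $r_\omega=r+O(h)$. Therefore
$$T_2\ge\operatorname{Tr}A_0-2+2\delta^2/m-O(h^{1/3})\ge\tau-O(h^{1/3}),$$
which completes the proof of (A.10).

For a large absolute $C_1$, the bracket in (A.10) is at least $\tau/2$. The field associated with (6) is $F=\|x\|^2\nu\,\rho F_0$, which is Lipschitz also at the origin. The factor $\|x\|^2\nu$ increases along $F_0$, and $\|f\|\le2$. Hence $\operatorname{div}F\ge\tau\nu/5$. Lemma 1 with $a=\tau/5$ and $R=2/h^2$ proves the theorem.

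For Corollary 2.1, first take $V=\Sigma^{-1}$. Suppose that no interior $\gamma_0$ satisfies $1-\lambda_2<\tau/2$. Then $1-\lambda_2>\tau/4$ throughout the interior of $\Gamma$, and the leading eigenvector has derivative $(I-A_0)^+r$ with respect to $t$. By the proof of Corollary 1.2, this eigenvector is not constant, so $\delta>0$ at some $\gamma_0$.

In either situation, one case of Theorem 2 holds with strict inequalities. These persist for large $N$ with a common $L$, because $A(\gamma)$ depends continuously on $V/\|V\|$. $\blacksquare$

### A.7. Proof of Theorem 3

Here we normalize $\|V\|=1$, and all constants are absolute. Write $V^{-1/2}\hat\theta^{\rm ML}=\vartheta+Z$, with $\vartheta=V^{-1/2}\theta_0$ and $Z\sim\mathcal N(0,I)$. Put
$$d=\operatorname{Tr}V,\qquad M=L(1+\|\vartheta\|^2),\qquad\ell_0=p\log M,\qquad T_0=T(\theta_0).$$
The right side of (1) is at most $-1/M$.

For a fixed $S=S(\eta)$, we have $0\preceq S\preceq I$ and $v=V^{1/2}S(\vartheta+Z)$. Let $D$ be the SE of the regularized estimator minus that of ML, and let $G=2\operatorname{Tr}(VS)-\|v\|^2$. Then
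$$D+G=-2[Z^\top VSZ-\operatorname{Tr}(VS)]-2Z^\top VS\vartheta .$$
The matrices $VS$ and $V^{1/2}S$ have spectral norm at most one and squared Frobenius norm at most $d$. Moreover, $\|VS\vartheta\|\le\|v\|+\|V^{1/2}SZ\|$. The Hanson–Wright inequality [21] and Gaussian tail bounds therefore give, for $s\ge1$,
$$|D+G|\le C\big[\sqrt{s(d+\|v\|^2)}+s\big]$$
with probability at least $1-Ce^{-s}$.

Apply this on an $M^{-2}$-net, which has at most $e^{3\ell_0}$ elements. When $\|Z\|^2\le C(n+\log M)$, passing to the nearest net point changes $v$ and $D+G$ by at most a constant. Hence, for any fixed $k$, the following bounds hold on an event $\mathcal E$ of probability at least $1-M^{-k}$, with $C$ depending only on $k$:
$$\begin{gathered}
|D+G|\le C\big[\sqrt{\ell_0(d+\|v\|^2)}+\ell_0\big]\quad\text{for all }\eta,\\
\|Z\|^2\le C(n+\log M),\qquad\|V^{1/2}Z\|\le CT_0 .
\end{gathered}$$

Let $\tilde D$, $D_0$ and $\hat D$ be the values of $D$ at $\tilde\eta$, $\hat\eta_0$ and $\hat\eta$. By Lemma 1, $|D_0|\le1+2\|V^{1/2}Z\|$, which is at most $CT_0$ on $\mathcal E$. The ratio of $1+\|\vartheta+Z\|^2$ and $1+\|\vartheta\|^2$, in either order, is at most $2(1+\|Z\|^2)$. Since $L\ge n\ge3$, it follows that $T_0/C\le T(\hat\theta^{\rm ML})\le CT_0$ on $\mathcal E$.

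On $\mathcal E$ there are two cases.

- If the test accepts $\tilde\eta$, then $\|v\|^2\le2d$. Hence $\tilde D\le-\hat G+CT_0\le D_0$, provided that $C_4$ is large enough.
- If the test rejects $\tilde\eta$, then $\|v\|^2\le2d+\hat G_-$ at $\tilde\eta$. This gives $-\tilde D\le\hat G+C(\ell_0\hat G_-)^{1/2}+CT_0\le CT_0$. Hence $-\tilde D\le C_5T_0$ and $D_0-\tilde D\le C_5T_0$ for a suitable $C_5$.

Thus, on $\mathcal E$,
$$\hat D\le D_0,\qquad\hat D\le\tilde D+C_5T_0\,\mathbf 1\{-\tilde D\le C_5T_0\}.$$

Outside $\mathcal E$, acceptance still implies $\|v\|^2\le2d$, and always $\tilde D\ge-\|Z\|^2$. So both $\hat D-D_0$ and $\hat D-\tilde D$ are at most $C(n+\|Z\|^2)$. Their contributions to the expectations are at most $CnM^{-k/2}$, which is at most $1/(2M)$ for a large absolute $k$. Taking expectations proves both statements. $\blacksquare$

### A.8. Proof of Corollary 3.1

Constants may now depend on $\Gamma$, $\varrho$ and $c_0$. Since $\|V\|\le c_0\operatorname{Tr}(V)/n$, it suffices to show that Theorem 3 applies with $p=2$ and $L=n^C$.

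Write $K=D_\gamma RD_\gamma$, where $D_\gamma=\operatorname{diag}\{\gamma^{k/2}\}$ and $R=[\varrho^{|k-l|}]$. The matrices $R^{\pm1}$ are bounded uniformly in $n$. Also, $R^{-1}$ is tridiagonal with no zero on its three diagonals.

It follows that $-CnK\preceq\partial_\gamma K\preceq CnK$, and so $\|\partial_\gamma S\|\le Cn$. For fixed $\gamma$, the matrix $S$ is monotone in $c$, with trace in $[0,n]$. Assumption 2 therefore holds with $p=2$ and $L=Cn$.

It remains to bound the margin. Normalize $\|V\|=1$ and reverse the indices by $j=n-k$. The matrix $W_n(\gamma)=\gamma^nK(\gamma)^{-1}$ has entries $\gamma^{(j+j')/2}[R^{-1}]_{j,j'}$. It is bounded together with two derivatives, and its third eigenvalue is bounded below. Thus $b$ in Section IV can be fixed, and $\tau$ is bounded below.

We claim that, on a fixed closed interval inside $\Gamma$, either the first case of Theorem 2 holds somewhere, or $\sup\delta$ exceeds a positive constant. Theorem 2 then gives $\kappa\ge n^{-C}$, as required.

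If the claim fails, there is a sequence of experiments in which the spectral gap is bounded below and $\delta\to0$ uniformly on that interval. The derivative of the leading eigenvector then tends to zero uniformly. Along this sequence there are unit vectors $\mathbf e$, independent of $\gamma$, such that
$$W_n(\gamma)V\mathbf e-a(\gamma)\,\Omega\mathbf e\to0,$$
with $a(\gamma)$ bounded above and away from zero.

Regard all vectors as elements of $\ell^2$. Pass to a subsequence along which $n$ is constant or tends to infinity, and $V\mathbf e$ converges weakly to some $z$. Then $W_n(\gamma)$ converges in norm to a compact tridiagonal operator $W(\gamma)$ of the same form. Hence $W_n(\gamma)V\mathbf e\to W(\gamma)z$ in norm, and the vectors $W(\gamma)z$ are nonzero and mutually parallel.

Choose $j$ with $z_j\ne0$. Entry $j$ of $W(\gamma)z$ contains the monomial $\gamma^j$. An adjacent entry is a nonzero polynomial in $\sqrt\gamma$ without that monomial. These two entries are linearly independent, a contradiction. $\blacksquare$
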